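# On the number of cones and rows in decompositions of the M-dominated space

Claude

*Autonomous unpublished manuscript*

**Abstract** M-domination is the dominance relation obtained by fixing the tradeoff bound $M$ in proper Pareto optimality. Braun, Shukla and Schmeck described the space that one point M-dominates in $m$ objectives by polyhedral cones. Their non-overlapping descriptions range from $m$ cones with $2m-2$ matrix rows to $m!$ cones with $m$ rows. We show that, asymptotically, every row saved costs a factor of two in the number of cones. For $0\le k\le m-2$, every decomposition into pointed cones with at most $2m-2-k$ rows has at least $(1-o(1))\,m2^k$ cones as $m\to\infty$, uniformly in $k$ and $M>0$. This holds even if cones may be added and subtracted with arbitrary real coefficients. The bound is asymptotically attained for every $k$ with coefficients $\pm1$, and for $k\le 4m/5$ by non-overlapping cones. For non-overlapping cones with square matrices, we reduce $m!$ to $\lfloor (m-1)/2\rfloor!\,e^{O(\sqrt m)}$, without a matching lower bound.

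**Keywords** multi-objective optimization · proper Pareto optimality · polyhedral cones · signed decompositions · lower bounds

## Nomenclature

| Symbol | Meaning |
|---|---|
| $C(A)$ | Open polyhedral cone of the matrix $A$ |
| $C[w]$ | Cone of a word $w$ over the alphabet $\{0,1,\ast\}$ |
| $D$ | Space M-dominated by the origin |
| $F=(\sigma,\epsilon)$ | Flag, given by a permutation and a sign vector |
| $I$ | Index set $\{1,\dots,m\}$ of the objectives |
| $k$ | Number of rows saved, relative to $2m-2$ |
| $\kappa$ | Equal to $2$ if $M=1$, and to $1$ otherwise |
| $M$ | Tradeoff bound |
| $n,\ s$ | Abbreviations for $m-1$ and $m-1-k$ |
| $N_M(m,k)$ | Least size of a non-overlapping decomposition |
| $N^\pm_M(m,k)$ | Least size of a signed decomposition |
| $\zeta(w)$ | Number of zeros in the word $w$ |

## 1 Introduction and motivation

A Pareto optimal solution may pay for a tiny gain in one objective with a very large loss in another. Proper Pareto optimality [6] excludes unbounded exchange rates. Braun, Shukla and Schmeck [3] fixed a bound $M$ on these rates and studied the resulting relation, called M-domination. For three or more objectives, the space that a point M-dominates is a non-convex cone. In order to measure it, they split it into convex polyhedral cones.

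They judge such a description by three criteria. It should have few cones, because each cone causes a separate computation. Its matrices should have few rows, square matrices being ideal because they turn a cone into an orthant by a change of coordinates [4]. Finally, the cones should not overlap, so that their volumes add up.

None of the four approaches in [3] is best in all three criteria. The non-overlapping ones use $m$ cones with $2m-2$ rows, $m(m-1)$ cones with $2m-3$ rows, and $m!$ cones with $m$ rows. The fourth uses $m$ cones with $m$ rows, but these overlap. The only lower bound in [3] says that $m$ convex cones are necessary. It leaves room for a description that is ideal in every respect, and we are not aware of an earlier bound for this space that takes the rows into account.

The closest related problem is that of cutting a cube into simplices, since the M-dominated space consists of $m$ cones over cubes. The triangulations of Orden and Santos [12], for example, lower $m!$ to $O(0.816^m\,m!)$. Lower bounds for the cube [2, 7, 13], however, do not carry over. A cone may reach across several cubes, and the fourth approach shows that $m$ simplicial cones already cover the whole space. We therefore count flags of boundary faces instead of volume. This argument also applies to signed decompositions, in which cones may be subtracted. Such decompositions still give exact volumes and are a standard tool for polytopes [11, 14].

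Our results concern the space dominated by a single point, pointed cones, $m\ge3$ and any $M>0$. The contributions are the following:

- with at most $2m-2-k$ rows per matrix, $0\le k\le m-2$, every signed or non-overlapping decomposition has at least $m2^{k-2}$ cones, and at least $(1-o(1))\,m2^k$ cones as $m\to\infty$;
- the second bound is sharp, including its constant, for signed decompositions and all $k$, and for non-overlapping decompositions and $k\le4m/5$;
- there is a non-overlapping decomposition with square matrices and $\lfloor (m-1)/2\rfloor!\,e^{O(\sqrt m)}$ cones. This is exponentially fewer than any separate dissection of the $m$ cubes can achieve.

Section 2 fixes the terminology and Section 3 develops the flags. Section 4 presents three constructions, followed by the lower bounds. Section 5 states what remains open.

## 2 Decomposition concepts

Throughout, $m\ge3$, $M>0$, and $k$ is an integer with $0\le k\le m-2$.

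**Definition 1 (M-dominated space [3])** The space M-dominated by $\mathbf u\in\mathbb R^m$ is $\{\mathbf u\}+D$, where
$$D:=\Big\{\mathbf d\in\mathbb R^m \;\Big|\; \max_{i\in I}d_i+M\min_{i\in I}d_i>0\Big\}. \tag{1}$$

Translation does not affect our questions, so we work with $D$.

**Definition 2 (Pointed polyhedral cone)** Let $A$ be a real matrix with $m$ columns, rank $m$ and no zero row. Its cone is $C(A):=\{\mathbf d\in\mathbb R^m\mid A\mathbf d>0\}$, where the inequality is componentwise.

All matrices of cones are of this kind. The volume formula in [3] needs the rank condition, as it divides by $\sqrt{\det A^TA}$. Our lower bounds use the condition only for $M=1$. We identify a row with its linear form, and its *support* is the set of objectives with a nonzero coefficient.

**Definition 3 (Decomposition)** A *signed decomposition* of size $N$ is an identity of indicator functions
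$$\mathbf 1_D=\sum_{j=1}^N c_j\,\mathbf 1_{C(A_j)},\qquad c_j\in\mathbb R, \tag{2}$$
that holds outside a finite union of hyperplanes through the origin. It is *non-overlapping* if all $c_j=1$. The least sizes of a signed and of a non-overlapping decomposition with at most $2m-2-k$ rows per matrix are denoted by $N^\pm_M(m,k)$ and $N_M(m,k)$.

Clearly $N_M^\pm(m,k)\le N_M(m,k)$. Both sides of (2) are constant on the open cells of a finite arrangement of hyperplanes through the origin. Hence (2) is equivalent to requiring $\operatorname{vol}(D\cap B)=\sum_jc_j\operatorname{vol}(C(A_j)\cap B)$ for every box $B$.

If $d_i$ is the unique largest entry of $\mathbf d$, then $\mathbf d\in D$ exactly if $d_i+Md_j>0$ for all $j\ne i$. The cones
$$Q_i:=\{\mathbf d\mid d_i+Md_j>0\text{ and }d_i-d_j>0\text{ for all }j\neq i\},\qquad i\in I, \tag{3}$$
therefore form a non-overlapping decomposition with $k=0$. This is the *maximum element approach* of [3].

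## 3 Flags of the M-dominated space

The corners of $D$ are the rays through vectors whose entries take the two values $M$ and $-1$. Fixing these entries one at a time leads to a corner through a chain of boundary faces.

**Definition 4 (Flag)** A *flag* is a pair $F=(\sigma,\epsilon)$ of a permutation $\sigma$ of $I$ and a vector $\epsilon\in\{+1,-1\}^m$ with $\epsilon_1\ne\epsilon_2$. Its *corner* $\mathbf v$ is given by
$$v_{\sigma(t)}=\begin{cases}M&\epsilon_t=+1,\\-1&\epsilon_t=-1.\end{cases} \tag{4}$$
We say that objective $\sigma(t)$ has *position* $t$ and *sign* $\epsilon_t$.

**Definition 5 (Fitting and serving)** Let $F$ be a flag with corner $\mathbf v$. A row $\mathbf a$ *ends* at the largest position $t$ with $a_{\sigma(t)}\ne0$. It has *level* $t$ if it ends at $t$ and $\mathbf a\cdot\mathbf v=0$. A matrix $A$ *fits* $F$ if it has a row of each level $2,\dots,m$. It *serves* $F$ if, in addition, $A\mathbf v\ge0$.

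Since $\mathbf v$ has no zero entry, a row that has a level involves at least two objectives. Whether a row has level $t$ depends only on the first $t$ entries of $\sigma$ and $\epsilon$.

We first show that cancellation between cones cannot replace a missing row. The alternating sum in the proof is a local form of Hadwiger's flag invariants from the theory of scissors congruence, see [8].

**Proposition 1** *In every signed decomposition, each flag is served by at least one matrix.*

*Proof* Fix a flag with corner $\mathbf v$. For $\delta=(\delta_2,\dots,\delta_m)\in\{\pm1\}^{m-1}$ and small $\eta>0$, put
$$\mathbf p(\delta):=\mathbf v+\sum_{t=2}^m\delta_t\,\eta^{m+1-t}\,\mathbf e_{\sigma(t)},\qquad \Delta(f):=\sum_\delta\delta_2\cdots\delta_m\,f(\mathbf p(\delta)), \tag{5}$$
where the $\mathbf e_i$ are the unit vectors. Let $\mathbf a\ne0$. For small $\eta$, the sign of $\mathbf a\cdot\mathbf p(\delta)$ is that of $\mathbf a\cdot\mathbf v$ if this number is nonzero. Otherwise it is the sign of $\delta_ta_{\sigma(t)}$, where $t$ is the level of $\mathbf a$. In particular, the points $\mathbf p(\delta)$ avoid the exceptional hyperplanes, and we may apply $\Delta$ to (2).

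If $A$ has no row of some level $t\ge2$, then $\mathbf 1_{C(A)}(\mathbf p(\delta))$ does not depend on $\delta_t$. If a row of $A$ is negative at $\mathbf v$, then no $\mathbf p(\delta)$ lies in $C(A)$. In both cases $\Delta(\mathbf 1_{C(A)})=0$. It remains to show that $\Delta(\mathbf 1_D)\ne0$.

Suppose that $\delta_t=\epsilon_t$ for some $t\ge3$, and take the largest such $t$. In passing from $\mathbf v$ to $\mathbf p(\delta)$, the extreme entry of sign $\epsilon_t$ moves outward by $\eta^{m+1-t}$. The opposite extreme changes by at most $\eta^{m+2-t}$, because all outward moves on that side have positions below $t$, and that side contains position $1$ or $2$. Thus $\mathbf p(\delta)\in D$ exactly if $\epsilon_t=+1$. This does not depend on $\delta_2$, so these terms cancel in pairs.

The two remaining terms have $\delta_t=-\epsilon_t$ for all $t\ge3$. Here the extreme entries are at positions $1$ and $2$, and $\mathbf p(\delta)\in D$ exactly if $\delta_2=+1$. Hence $\Delta(\mathbf 1_D)=\pm1$. □

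The next proposition is the source of the factor two per row.

**Proposition 2** *Let $A$ have at most $2m-2-k$ rows. Fix $\sigma$, an integer $2\le T\le m$ and signs $\epsilon_1,\dots,\epsilon_T$ with $\epsilon_1\neq\epsilon_2$, and choose the other signs independently and uniformly. Let $W:=\{\sigma(1),\dots,\sigma(T)\}$, and let $\rho$ be the number of rows with support in $W$. Then*
$$\Pr[A\text{ fits }F]\le4^{T-1}\,2^{-k-\rho}. \tag{6}$$
*Moreover, if $g\notin W$ and $\omega$ rows have a support $\{g,l\}$ with $l\in W$, then*
$$\Pr[A\text{ fits }F]\le4^{T}\,2^{-k-\rho-\omega}. \tag{7}$$

*Proof* Let $\mu_t$ be the number of rows that end at position $t>T$. Given $\epsilon_1,\dots,\epsilon_{t-1}$, each of these rows vanishes at the corner for at most one value of $\epsilon_t$. The conditional probability that a row of level $t$ exists is therefore at most $\min(1,\mu_t/2)\le2^{\min(\mu_t,2)-2}$. Consequently,
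$$\Pr[A\text{ fits }F]\le\prod_{t>T}2^{\min(\mu_t,2)-2}.$$
Now (6) follows from $\sum_{t>T}\mu_t\le2m-2-k-\rho$. At the position $t$ of $g$ we have $\mu_t\ge\omega$, so $\min(\mu_t,2)\le\mu_t-\omega+2$. This gives (7). □

For $M=1$, the negative of a corner is again a corner. The constant $\kappa$, equal to $2$ for $M=1$ and to $1$ otherwise, accounts for this symmetry.

**Proposition 3** *Let $F$ be a random flag whose distribution is invariant under $\epsilon\mapsto-\epsilon$. If every matrix with at most $2m-2-k$ rows fits $F$ with probability at most $\kappa\theta$, then $N^\pm_M(m,k)\ge1/\theta$.*

*Proof* By Proposition 1 and the union bound, it suffices to show that each matrix serves $F$ with probability at most $\theta$. This is immediate for $M\ne1$. For $M=1$, the flags $(\sigma,\epsilon)$ and $(\sigma,-\epsilon)$ have corners $\mathbf v$ and $-\mathbf v$, so $A$ fits both or neither. It cannot serve both, since $A\mathbf v=0$ contradicts the rank condition. Hence the probability of serving is at most half that of fitting. □

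## 4 Cone-based descriptions with few rows

We describe all constructions in a common notation. Put $n:=m-1$ and $s:=n-k\ge1$, so that $n+s$ rows are allowed. Let $y,z_1,\dots,z_n$ be a basis of the linear forms on $\mathbb R^m$. For a word $w\in\{0,1,\ast\}^n$, let $C[w]$ be the cone defined by $y>0$ and
$$\begin{cases}0<z_l<y&\text{if }w_l=0,\\ z_l>y&\text{if }w_l=1,\\ z_l>0&\text{if }w_l=\ast.\end{cases} \tag{8}$$
Let $\zeta(w)$ be the number of zeros in $w$. Any zero makes the row $y>0$ redundant. Thus $C[w]$ has a matrix of rank $m$ with $n+\max(1,\zeta(w))$ rows.

For example, fix $i\in I$ and index the letters by $l\in I\setminus\{i\}$. The basis
$$y=(1+M)d_i,\qquad z_l=d_i+Md_l \tag{9}$$
satisfies $y-z_l=M(d_i-d_l)$. Hence $Q_i=C[0^n]$, a cone over an $n$-dimensional cube.

### 4.1 Signed approach

An interval is the difference of two half-lines, and each half-line needs only one row. Applied to a cube, this is the simplest instance of the Lawrence–Varchenko decomposition [11, 14]. We apply it to $k$ coordinates.

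**Theorem 1 (Signed approach)** *For $0\le k\le m-2$, we have $N^\pm_M(m,k)\le m2^k$, and coefficients $\pm1$ suffice.*

*Proof* Use the basis (9). If $y>0$ and $z_l\ne y$, then $\mathbf 1_{0<z_l<y}=\mathbf 1_{z_l>0}-\mathbf 1_{z_l>y}$. Expanding the product over the first $k$ letters gives
$$\mathbf 1_{Q_i}=\sum_{w\in\{1,\ast\}^k}(-1)^{\#\{l\,:\,w_l=1\}}\;\mathbf 1_{C[w0^s]} \tag{10}$$
outside finitely many hyperplanes. Each cone has $n+s$ rows. Summing over $i\in I$ completes the proof. □

For $m=3$ and $k=1$, equation (10) reads $\mathbf 1_{Q_1}=\mathbf 1_{C(A)}-\mathbf 1_{C(A')}$ with
$$A=\begin{pmatrix}1&M&0\\1&0&M\\1&0&-1\end{pmatrix},\qquad A'=\begin{pmatrix}-1&1&0\\1&0&M\\1&0&-1\end{pmatrix}.$$

### 4.2 Paired objectives approach

Rows can also be saved without subtraction. The ordered objectives approach of [3] sorts all coordinates of a cube. We instead cut the cube only within small groups of coordinates.

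**Proposition 4** *Let $w$ have $\zeta$ zeros. Up to finitely many hyperplanes, $C[w]$ is a disjoint union of at most $\zeta!$ cones with $m$ rows. It is also a disjoint union of cones with at most $n+s$ rows whose number is*
$$\begin{cases}1&\text{if }\zeta\le s,\\ 2^{\zeta-s}&\text{if }s\le\zeta\le2s,\\ 2^{\zeta-s}(5/4)^{\zeta-2s}&\text{if }2s\le\zeta\le3s.\end{cases} \tag{11}$$

*Proof* The case $\zeta=0$ is clear. Otherwise divide the zeros into nonempty groups. For a group of size $b$, the conditions (8) say that the ratios $z_l/y$ lie in a $b$-dimensional cube. Dissect this cube into simplices. The cone over each simplex is given by $b+1$ independent rows, and these imply $y>0$. Choosing one simplex per group yields a matrix of rank $m$ with $n$ rows plus one row per group.

Sorting cuts a $b$-dimensional cube into $b!$ simplices, so a single group proves the first claim. The first line of (11) needs no cutting. For the second line, use $\zeta-s$ pairs and $2s-\zeta$ singletons. For the third, use $3s-\zeta$ pairs and $\zeta-2s$ triples, and cut each three-dimensional cube into the usual five tetrahedra. This gives $2^{3s-\zeta}5^{\zeta-2s}$ cones, as claimed. □

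**Theorem 2 (Paired objectives approach)** *If $k\le(m-1)/2$, then $N_M(m,k)\le m2^k$.*

*Proof* Apply Proposition 4 to each $Q_i=C[0^n]$. Here $s\le n\le2s$ and $n-s=k$. □

### 4.3 Minimum element approach

At $k=(m-1)/2$ the pairs are used up. To go further, we exploit the non-convexity of $D$ and classify points by their smallest entry. For $j\in I$, use the basis
$$y=-(1+M)d_j,\qquad z_l=d_l-d_j\quad(l\ne j). \tag{12}$$
Then $C[\ast^n]$ is the set on which $d_j$ is negative and is the unique minimum. Since $z_l-y=d_l+Md_j$, a point of this set lies in $D$ exactly if $z_l>y$ for some $l$. Up to hyperplanes, $D$ therefore consists of the positive orthant and $m$ sets of the form $C[\ast^n]\setminus C[0^n]$.

A word *matches* $\mathbf b\in\{0,1\}^n$ if it agrees with $\mathbf b$ outside its stars. Suppose that a set of words matches every nonzero $\mathbf b$ exactly once and does not match $\mathbf b=0$. Its cones, taken for all $j\in I$, then form a non-overlapping decomposition of $D$ together with the positive orthant.

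We want such words to have few zeros. That about $n/2$ zeros suffice is a theorem of Biró et al. [1] on interval partitions. We need finer counts and use a partition that goes back to Lagarias and Shor [10], see [9] and [5, Theorem 2.9]. For odd $\nu$, let $\mathcal W_\nu$ consist of the words of length $\nu$ in which, reading cyclically, a letter is $\ast$ if and only if its predecessor is $0$. For example,
$$\mathcal W_3=\{111,\ 10{\ast},\ {\ast}10,\ 0{\ast}1\}.$$
We include a short proof of the known properties that we use.

**Proposition 5** *Let $\nu$ be odd. Every nonzero vector in $\{0,1\}^\nu$ is matched by exactly one word of $\mathcal W_\nu$, and the zero vector by none. For $x>0$,*
$$\sum_{w\in\mathcal W_\nu}x^{\zeta(w)}=\Big(\frac{1+\sqrt{1+4x}}2\Big)^{\nu}+\Big(\frac{1-\sqrt{1+4x}}2\Big)^{\nu}. \tag{13}$$

*Proof* Put
$$B(b):=\begin{pmatrix}b&1-b\\1&0\end{pmatrix},\qquad X:=\begin{pmatrix}1&x\\1&0\end{pmatrix}.$$
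The words of $\mathcal W_\nu$ correspond to closed walks on two states, in which the steps $1\to1$, $1\to2$ and $2\to1$ carry the letters $1$, $0$ and $\ast$. Hence the number of words matching $\mathbf b$ is the trace of $B(b_1)\cdots B(b_\nu)$. This product fixes $(1,1)^T$ and has determinant $\prod_l(b_l-1)$. Its trace is thus $1+\prod_l(b_l-1)$, which proves the first claim. The left side of (13) is the trace of $X^\nu$, and the right side is the sum of its eigenvalues. □

**Theorem 3 (Minimum element approach)** *As $m\to\infty$, uniformly in $M$ and in $k$ with $(m-1)/2<k\le4m/5$,*
$$N_M(m,k)\le(1+o(1))\,m2^k. \tag{14}$$
*For square matrices, uniformly in $M$,*
$$N_M(m,m-2)\le\lfloor(m-1)/2\rfloor!\;e^{O(\sqrt m)}. \tag{15}$$

*Proof* For odd $\nu\le n$, let
$$\mathcal P:=\{0^a1{\ast}^{\,n-a-1}\mid0\le a<n-\nu\}\;\cup\;\{0^{n-\nu}w\mid w\in\mathcal W_\nu\}.$$
By Proposition 5, this set matches each nonzero vector exactly once and does not match zero. Its words have at most $n-(\nu+1)/2$ zeros. With $\varphi:=(1+\sqrt5)/2$, equation (13) at $x=1$ and $x=2$ gives
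$$|\mathcal P|\le n+\varphi^\nu,\qquad\sum_{w\in\mathcal P}2^{\zeta(w)}=(2^{n-\nu}-1)+2^{n-\nu}(2^\nu-1)=2^n-1. \tag{16}$$

First let $n/2<k\le(3n+1)/4$, and choose $\nu=4k-2n-1$. Then $1\le\nu\le n$ and $\nu\le4k/3$, and every word has at most $2s$ zeros. Proposition 4, equation (16) and $\varphi^{4/3}<1.9$ yield
$$N_M(m,k)\le1+m\sum_{w\in\mathcal P}\big(1+2^{\zeta(w)-s}\big)\le1+m\big(n+1.9^k+2^k\big).$$
As $k>n/2$, this proves (14) in the first range.

From now on, let $\nu$ be the largest odd number not exceeding $n$. Every word then has at most $\ell:=\lfloor n/2\rfloor$ zeros. If $(3n+1)/4<k\le4m/5$, then $s\ge m/5-1$, so $\ell\le3s$ for large $m$. Bounding (11) by the sum of its three lines gives
$$N_M(m,k)\le1+m\Big(|\mathcal P|+2^k+2^{-s}\,0.64^{\,s}\sum_{w\in\mathcal P}(5/2)^{\zeta(w)}\Big).$$
Here $|\mathcal P|=o(2^k)$, because $\varphi<2^{3/4}$. The last sum is $O(2.16^n)$ by (13). The last term is therefore $2^k\cdot O(1.08^m\,0.64^{m/5})$, which is $o(2^k)$ since $1.08^5\cdot0.64<1$. This completes the proof of (14).

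For (15), cut each $C[w]$ into $\zeta(w)!$ cones with $m$ rows. A word of $\mathcal W_\nu$ is determined by the positions of its ones. If it has $2j+1$ ones, the corresponding word of $\mathcal P$ has $\ell-j$ zeros. The only other word that $\mathcal P$ may contain is $1{\ast}^{\,n-1}$. Using $\ell!/(\ell-j)!\ge(\ell!)^{j/\ell}\ge(\ell/e)^j$, we obtain
$$\sum_{w\in\mathcal P}\zeta(w)!\le1+\sum_{j=0}^{\ell}\binom{\nu}{2j+1}(\ell-j)!\le1+n\,\ell!\sum_{j\ge0}\frac{(en^2/\ell)^j}{(2j)!}\le1+n\,\ell!\,e^{n\sqrt{e/\ell}}.$$
Multiplying by $m$ and adding the positive orthant proves (15). □

*Remark 1* The bound (15) is out of reach for any method that subdivides the cones $Q_i$, as all non-overlapping approaches in [3] do. By Hadamard's inequality, a simplex in $[0,1]^n$ has volume at most $(n+1)^{(n+1)/2}/(2^nn!)$, see [7, Section 1]. This holds for arbitrary vertices, since the determinant is affine in each vertex. Subdividing all $Q_i$ with square matrices thus takes at least $2^{m-1}m!/m^{m/2}$ cones. By Stirling's formula, this exceeds (15) by a factor of $(8/e)^{m/2-o(m)}$.

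### 4.4 Minimum number of cones and summary

We now turn to lower bounds. The first one is explicit and holds in every dimension $m\ge3$.

**Theorem 4** *For $0\le k\le m-2$,*
$$N^\pm_M(m,k)\ge\frac{m(m-1)}{2m-2-k}\,2^{k-1}\ge m2^{k-2}. \tag{17}$$

*Proof* Let $F$ be a uniformly random flag. There are $2m(m-1)$ choices of $(\sigma(1),\sigma(2),\epsilon_1)$. A row $\mathbf a$ of level $2$ has support $\{\sigma(1),\sigma(2)\}=\{i,j\}$. Depending on the signs, it satisfies $a_j=Ma_i$ or $a_i=Ma_j$, and both equations hold only if $M=1$. A given row thus has level $2$ for at most $2\kappa$ choices. For each of them, (6) with $T=2$ and $\rho\ge1$ bounds the conditional probability of fitting by $2^{1-k}$. Hence
$$\Pr[A\text{ fits }F]\le\kappa\,\frac{2m-2-k}{m(m-1)}\,2^{1-k},$$
and Proposition 3 applies. □

Theorem 4 is within a factor of four of Theorem 1. To remove this factor, we use flags that begin with a long run of alternating signs. A matrix fits many such flags only if it compares one objective with almost all others, and does so equally well for both signs.

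**Theorem 5 (Minimum number of cones)** *As $m\to\infty$, uniformly in $M>0$ and in $k$,*
$$N^\pm_M(m,k)=(1+o(1))\,m2^k\qquad\text{for }0\le k\le m-2, \tag{18}$$
$$N_M(m,k)=(1+o(1))\,m2^k\qquad\text{for }0\le k\le4m/5. \tag{19}$$

*Proof* By Theorems 1 to 3, only the lower bound on $N^\pm_M(m,k)$ remains to be shown.

Fix an even number $T=2\tau\ge4$ and let $m>T$. All implied constants depend on $T$ alone. Choose $\sigma$ and $\epsilon_1$ uniformly, let $\epsilon_1,\dots,\epsilon_T$ alternate, and choose the other signs independently and uniformly. This distribution is invariant under $\epsilon\mapsto-\epsilon$. We call $(\sigma(1),\dots,\sigma(T),\epsilon_1)$ the *prefix* of the flag. Each prefix has probability $(1+O(1/m))/(2m^T)$.

Let $A$ have at most $2m-2-k$ rows. A prefix is *good* if $A$ has rows of all levels $2,\dots,T$. The matrix can fit only flags with a good prefix.

*Step 1: Reduction to stars.* Call a row *short* if its support has at most $T$ elements. Call an objective *heavy* if it occurs in more than $\sqrt m$ short rows, and *light* otherwise. There are at most $2T\sqrt m$ heavy objectives.

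In a good prefix, $\{\sigma(1),\sigma(2)\}$ is the support of a row, so the first two entries can be chosen in $O(m)$ ways. We discard three kinds of good prefixes.

1. Some $\sigma(t)$ with $3\le t\le T$ is heavy. This entry has $O(\sqrt m)$ possible values.
2. Some $\sigma(t)$ with $3\le t\le T$ shares a short row with an earlier light objective. Given the earlier entries, it has at most $T^2\sqrt m$ possible values.
3. Both $\sigma(1)$ and $\sigma(2)$ are heavy. A row of level $3$ involves $\sigma(3)$ and at least one of these two, and nothing else. Up to $O(1)$ choices, the first three entries are thus determined by one row and one heavy objective. This leaves $O(m^{3/2})$ possibilities for them.

Each kind comprises $O(m^{T-3/2})$ prefixes. By (6), they contribute $O(m^{-3/2}2^{-k})$ to $\Pr[A\text{ fits }F]$.

Consider a remaining good prefix. It contains at most one heavy objective, and only at position $1$ or $2$. A row of level $t\in\{3,\dots,T\}$ is short and involves an earlier objective, and every earlier objective that it involves is heavy. The prefix is therefore a *star*: it consists of a heavy *center* $h\in\{\sigma(1),\sigma(2)\}$ and $T-1$ light *leaves*, and for every leaf $l$ some row with support $\{h,l\}$ vanishes at the corner.

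*Step 2: The contribution of one center.* Fix a heavy objective $h$. For light $l$, let $\mu_{hl}$ be the number of rows with support $\{h,l\}$. Put
$$J_h:=\{l\text{ light}\mid\mu_{hl}\ge1\},\qquad\gamma_h:=|J_h|/m\le1.$$
A row with support $\{h,l\}$ that vanishes at the corner is a multiple of

- $d_h-d_l$, if $h$ and $l$ have the same sign;
- $d_h+Md_l$, if $h$ has sign $+1$ and $l$ has sign $-1$;
- $Md_h+d_l$, if $h$ has sign $-1$ and $l$ has sign $+1$.

Give each $l\in J_h$ the weight $2^{1-\mu_{hl}}/m$. Let $q$, $p_+$ and $p_-$ be the total weights of those $l$ for which $A$ contains a row of the first, second and third type, respectively.

For $M\ne1$, the three types are pairwise non-proportional, and we put $p:=p_++p_-$. For $M=1$, the last two types coincide, and we put $p:=p_+=p_-$. In either case $l$ is counted at most $\mu_{hl}$ times in $p+q$. Since $\mu2^{1-\mu}\le1$ for all integers $\mu\ge1$,
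$$p+q\le\gamma_h,\qquad p_+^\tau+p_-^\tau\le\kappa p^\tau. \tag{20}$$

Let $\Gamma_h$ be the sum of the conditional probabilities of fitting over all stars with center $h$. In such a star, $\tau-1$ leaves have the sign of $h$ and $\tau$ leaves have the opposite sign. The number $\rho$ in (6) is at least the sum of $\mu_{hl}$ over the leaves. We sum (6) over the two positions and the two signs of $h$ and over all leaves, allowing repeated leaves for an upper bound. This gives
$$\Gamma_h\le4^{T-1}2^{-k}\cdot2\Big(\frac m2\Big)^{T-1}(p_+^\tau+p_-^\tau)\,q^{\tau-1}\le2\kappa\,m^{T-1}2^{-k}\,(2p)^\tau(2q)^{\tau-1}.$$
Write $2p=(p+q)(1+x)$ and $2q=(p+q)(1-x)$ with $|x|\le1$. We have
$$(1+x)(1-x^2)^{\tau-1}\le e^{x-(\tau-1)x^2}\le e^{1/(4\tau-4)}=:\beta.$$
It follows that
$$\Gamma_h\le K\,(p+q)^{T-1}\le K\gamma_h^{T-1},\qquad\text{where }K:=2\kappa\beta\,m^{T-1}2^{-k}. \tag{21}$$

*Step 3: Summing over the centers.* Distinct pairs of a heavy and a light objective are distinct supports, so $\sum_h\gamma_h\le2$. By (21), the centers with $\gamma_h\le3/4$ contribute at most $2K(3/4)^{T-2}$ in total. There are at most two further centers. If there is only one, it contributes at most $K$.

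Suppose that there are two, $h$ and $g$. Then $|J_h\cap J_g|>m/2$. A star with center $h$ does not contain the heavy objective $g$. We may thus use (7) in place of (6), where $\omega$ is at least the number of leaves in $J_g$. In Step 2, this multiplies the bound by four and halves the weight of every $l\in J_g$. With the new weights, $p+q\le\gamma_h-1/4\le3/4$. Hence $\Gamma_h\le4K(3/4)^{T-1}$, and the same holds for $\Gamma_g$.

In every case, $\sum_h\Gamma_h\le K\big(1+8(3/4)^{T-2}\big)$. We multiply by the probability of a prefix and add the prefixes discarded in Step 1:
$$\Pr[A\text{ fits }F]\le\frac{\kappa}{m2^k}\Big(e^{1/(4\tau-4)}\big(1+8(3/4)^{T-2}\big)+O(m^{-1/2})\Big).$$
The bracket does not depend on $A$, $k$ or $M$. It is arbitrarily close to $1$ if we first choose $T$ and then $m$ large. Proposition 3 completes the proof. □

*Remark 2* For large $m$, the case $k=1$ shows that no decomposition into $m$ cones has fewer than $2m-2$ rows in every matrix. In this sense the maximum element approach is optimal. By Theorems 2 and 4, polynomially many cones suffice exactly if $k=O(\log m)$. Finally, the overlaps of the minimum matrix approach of [3] cannot be corrected cheaply by adding and subtracting cones with square matrices. By (17), the corrected formula has at least $(m-1)2^{m-3}$ terms.

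Table 1 compares the approaches, and Table 2 gives the exact sizes of the constructions with square matrices in small dimensions.

**Table 1** Descriptions of the M-dominated space.

| Approach | Cones | Rows at most | Type | Range |
|---|---|---|---|---|
| Ordered objectives [3] | $m!$ | $m$ | non-overlapping | $k=m-2$ |
| Min/max ordered objectives [3] | $m(m-1)$ | $2m-3$ | non-overlapping | $k=1$ |
| Maximum element [3] | $m$ | $2m-2$ | non-overlapping | $k=0$ |
| Minimum matrix [3] | $m$ | $m$ | cover only | $k=m-2$ |
| Signed | $m2^k$ | $2m-2-k$ | signed | $0\le k\le m-2$ |
| Paired objectives | $m2^k$ | $2m-2-k$ | non-overlapping | $k\le(m-1)/2$ |
| Minimum element | $(1+o(1))\,m2^k$ | $2m-2-k$ | non-overlapping | $(m-1)/2<k\le4m/5$ |
| Minimum element | $\lfloor(m-1)/2\rfloor!\,e^{O(\sqrt m)}$ | $m$ | non-overlapping | $k=m-2$ |

**Table 2** Numbers of cones with square matrices.

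| $m$ | 4 | 6 | 8 | 10 |
|---|---|---|---|---|
| Ordered objectives [3] | 24 | 720 | 40,320 | 3,628,800 |
| Minimum element | 17 | 97 | 625 | 4,601 |
| Signed | 16 | 96 | 512 | 2,560 |
| Lower bound (17) | 6 | 40 | 224 | 1,152 |

## 5 Conclusion

The conflict between few cones, few rows and exact volumes observed in [3] is a property of the M-dominated space itself. With pointed cones, saving $k$ rows requires asymptotically at least $m2^k$ cones for every tradeoff bound. Signed decompositions attain this number for all $k$, and non-overlapping decompositions attain it asymptotically for $k\le4m/5$.

We have not determined the non-overlapping optimum for $k>4m/5$. For square matrices it lies between $(1-o(1))\,m2^{m-2}$ and $\lfloor(m-1)/2\rfloor!\,e^{O(\sqrt m)}$. By Theorem 1, any asymptotically larger lower bound must use the positivity of the coefficients. Our results also do not settle the cost of measuring the space dominated by a whole population, where cones attached to different points intersect.
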